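# Hidden concepts: a limit on representations derived from the syntactic concept lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's lattice grammars describe a language by finitely many facts about sets defined from the language itself. We show that a very broad extension of this method still cannot describe all context free languages. We allow any finite Boolean combination of inclusions between terms, built from the language and regular sets by Boolean operations, concatenation, Kleene star, residuals and distributional closure. The terms may also mention *hidden concepts*: elements of the syntactic concept lattice that need no definition. For every $m\geq1$ we construct a linear context free language over two letters, the union of two deterministic ones, which is uniquely determined by such a statement with $m$ hidden concepts. Every such statement that it satisfies with fewer hidden concepts is also satisfied by an incomparable language of the same kind. Consequently no lattice, context free or conjunctive grammar for the language has categories definable by these terms from fewer than $m$ concepts.

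## 1 Introduction

How much of a language is fixed by finitely many facts about its own categories? Clark [1] proposed that the primitives of a grammar should be defined from the language that it represents. He takes finitely many contexts, forms the lattice of sets of strings that they pick out, and records how these sets intersect and concatenate. The resulting table is a grammar. It never overgenerates, it can be learned [2], and it can define some languages that are not context free. It also misses some that are.

One might blame this on the small part of the algebra that is used. The syntactic concept lattice is residuated, yet the grammar only divides the language by individual strings, and it only records inequalities of a few forms. Later work has enlarged both resources. Yoshinaka defines categories as closures of finite sets [3] and allows conjunctive rules [4]. Kanazawa and Yoshinaka [5, 6] define the non-terminals of a context free grammar by extended regular expressions over quotients of the language. Their class still omits some inherently ambiguous context free languages, and this is the closest earlier limitation that we know. However, it concerns one form of rule, and its definitions use neither division by infinite sets nor distributional closure.

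Here we allow all of these operations together, nested to any depth, and we put no restriction on the form of the inequalities. We even allow a fixed number of concepts to be supplied without any definition. The context free languages remain out of reach. The reason is independent of the way a grammar is extracted from the facts: two different languages give the same facts.

Our contributions are:

1. a notion of *law* that includes the representations just mentioned;
2. a proof that, for suitable languages, any given law fails to notice when all sufficiently long repetitions of a certain word are stretched;
3. for every $m\geq1$, a linear context free language over two letters whose description needs exactly $m$ hidden concepts;
4. resulting lower bounds for lattice grammars, for axioms in categorial calculi, and for context free and conjunctive grammars.

## 2 Concepts and laws

We write $\lambda$ for the empty string, $\overline X$ for the complement of $X\subseteq\Sigma^*$, and $X-Y$ for set difference. The quotients are
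$$XY^{-1}=\{w\mid \exists v\in Y\ wv\in X\},\qquad Y^{-1}X=\{w\mid \exists v\in Y\ vw\in X\}.$$

Given a language $L$, a context $(l,r)$ *accepts* $w$ if $lwr\in L$, that is, if $w\in l^{-1}Lr^{-1}$. The *closure* $S''$ of a set $S$ consists of the strings accepted by every context that accepts all of $S$. We identify a *concept* of $L$ with its set of strings, so the concepts are the sets with $S=S''$. They form the residuated lattice $\mathfrak B(L)$, the language $L$ is one of them, and $X''Y''\subseteq(XY)''$ for all $X,Y$ [1].

**Definition 1.** *A term is built from variables $\mathsf X,\mathsf Z_1,\mathsf Z_2,\dots$ and constants for the regular languages, using union, complement, concatenation, Kleene star, the two quotients and closure. When $\mathsf X$ has the value $L$, closure is taken with respect to $L$.*

All of the operations of $\mathfrak B(L)$ are given by terms. The meet is $X\cap Y$, the join is $(X\cup Y)''$, the product is $(XY)''$, and the residuals are
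$$X/Y=\overline{\overline X\,Y^{-1}},\qquad Y\backslash X=\overline{Y^{-1}\,\overline X}.$$

**Definition 2.** *A law with $m$ hidden concepts is a finite Boolean combination of inclusions between terms in $\mathsf X,\mathsf Z_1,\dots,\mathsf Z_m$. A language $L$ satisfies the law if it is true when $\mathsf X$ is $L$ and the $\mathsf Z_j$ are suitable concepts of $L$. The law describes $L$ if $L$ satisfies it and is contained in every language that satisfies it.*

Laws are powerful even without hidden concepts.

*Example 1.* The equation $\{v\}''=\{w\}''$ says that $v$ and $w$ have the same distribution. The MIX language is therefore described by $\{\lambda\}\subseteq\mathsf X$, $\{abc\}''=\{\lambda\}''$, and $\{xy\}''=\{yx\}''$ for all letters $x,y$. In the same way the word problem of any finitely presented group is described with no hidden concepts, although it may be undecidable.

With enough hidden concepts we obtain all context free languages. This restates the known map from non-terminals to concepts [7].

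**Lemma 1.** *A language generated by a context free grammar with $m$ non-terminals is described by a law with $m$ hidden concepts.*

*Proof.* Use a variable $\mathsf Z_A$ for each non-terminal $A$. Read each rule $A\to\alpha$ as the inclusion of $\alpha$ in $\mathsf Z_A$, and add $\mathsf Z_S\subseteq\mathsf X$ for the start symbol $S$. The closures of the yields satisfy these inclusions. In any solution, $\mathsf Z_A$ contains the yield of $A$, by induction on derivations. ∎

Let $\mathcal K$ be the class of languages that are linear context free and are also the union of two deterministic context free languages. Our main result is the following.

**Theorem 1.** *For every $m\geq1$ there is a language $M\subseteq\{a,b\}^*$ in $\mathcal K$ with these properties.*

1. *Every law with fewer than $m$ hidden concepts that $M$ satisfies is also satisfied by infinitely many $\tilde M\in\mathcal K$ for which $M-\tilde M$ and $\tilde M-M$ are both infinite.*
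2. *Some law with $m$ hidden concepts is satisfied by $M$ and by no other language.*

## 3 The languages

We use two classical devices: the incorrect histories of a computation form a context free language [8], and a computation can be carried out by multiplying an integer by fractions [9]. For $n\geq1$ define
$$f(n)=\begin{cases}9n/2&\text{if }10\mid n,\\ n/5&\text{if }5\mid n\text{ and }n\text{ is odd},\\ 2n/3&\text{if }3\mid n\text{ and }5\nmid n,\\ 5n&\text{if }\gcd(n,15)=1.\end{cases}$$
Let $n_0=2$ and $n_{j+1}=f(n_j)$. The sequence begins $2,10,45,9,6,4,20,\dots$, and in general it runs
$$2^s\to5\cdot2^s\to\dots\to5\cdot3^{2s}\to3^{2s}\to\dots\to2^{2s}.$$
It tends to infinity. Its members coprime to 15 are the numbers $t_k=2^{2^k}$, $k\geq0$, each occurring once.

We write $n$ over the alphabet $\{0,1\}$ as a *token* of one of two types:
$$\langle n\rangle=0^n11\ \text{ if }\gcd(n,15)=1,\qquad \langle n\rangle=(01)^n1\ \text{ otherwise}.$$
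The token $\langle n\rangle$ has $n$ zeros, begins with $0$, and contains $11$ only at its end. So the set $W$ of tokens is a regular prefix code. Define
$$H=\{\langle n_0\rangle\cdots\langle n_j\rangle\mid j\geq0\},\qquad P=\{\langle n\rangle\langle f(n)\rangle\mid n\geq1\}.$$
Checking the even and the odd steps separately gives
$$H=P^*(\{\lambda\}\cup W)\ \cap\ \langle2\rangle P^*(\{\lambda\}\cup W).\tag{1}$$

For $k\geq1$, let $H_k$ be obtained from $H$ by replacing each token $0^{t_j}11$ with $j>k$ by $0^{(k!+1)t_j}11$. We put
$$N_k=t_{k+1}=t_k^2,\qquad\tilde N_k=(k!+1)N_k.$$
Each maximal block of zeros in $H$ either has length at most $t_k$, and is unchanged, or has a length $qN_k$, which becomes $q\tilde N_k$.

**Lemma 2.** *Let $G$ be $H$ or one of the $H_k$.*

1. *The complement of $G$ in $\{0,1\}^*$ is in $\mathcal K$.*
2. *If $w$ is a substring of a string in $G$, then $l^{-1}Gr^{-1}=\{w\}$ for some $l$ and some $r\neq\lambda$.*

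*Moreover the $H_k$ are distinct, and $H-H_k$ and $H_k-H$ are infinite.*

*Proof.* A pushdown automaton can test whether adjacent tokens $\langle n\rangle\langle n'\rangle$ satisfy $n'=f(n)$, deterministically and with one turn. It pushes the $n$ zeros, computes $n$ modulo 30 to find the ratio $f(n)/n$, and pops at the corresponding rate. Both languages intersected in (1) are therefore deterministic, and so are their complements. Also, a string lies outside $H$ iff it lies outside $\langle2\rangle W^*$ or some adjacent pair of tokens fails the test. A one-turn automaton can guess the pair, so $\overline H$ is linear [10].

For $H_k$, let $R$ be the regular set of strings that end in $1$ and whose maximal blocks of zeros each have length at most $t_k$ or divisible by $\tilde N_k$. Let $g$ be the deterministic sequential transducer that holds back zeros, emits $0^{N_k}$ for each complete group of $\tilde N_k$ zeros, and on reading $1$ emits the remaining zeros and the $1$. Then $\overline{H_k}=\overline R\cup g^{-1}(\overline H)$. Linear and deterministic languages are both closed under inverse sequential maps and union with regular sets [10, 11].

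For (2), note that $G$ is a chain of prefixes of one infinite word. Extend a string containing $w$ to a string $lwr\in G$ in which $r$ ends with $10^t11$ for some $t\geq2$. A maximal block of exactly $t$ zeros occurs only once in the infinite word. Hence no other string of $G$ ends with $r$.

Finally, the infinite words for $H$ and $H_k$ first differ at the end of the block $0^{t_{k+1}}$. This gives the last assertion. ∎

We now fix $m\geq1$ and take $m$ independent copies of $\overline H$, as in Gruska's hierarchy for the number of non-terminals [12]. Let $\Sigma=\{a,b\}$ and $\ell=2m+1$. The *codewords* are $a^sb^{\ell-s}$ for $1\leq s\leq2m$. For $1\leq j\leq m$ define the injective homomorphism $\theta_j$ by
$$\theta_j(0)=a^{2j-1}b^{\ell-2j+1},\qquad\theta_j(1)=a^{2j}b^{\ell-2j},$$
and let $E_j=\theta_j(\{0,1\}^*)$. In a concatenation of codewords, the only occurrences of codewords are the displayed ones, as one sees by aligning the substring $ab$.

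**Definition 3.** *The language $M$, and for a chosen index $i$ its stretchings $M_k$, are*
$$M=\bigcup_{j=1}^m\theta_j(\overline H),\qquad M_k=\theta_i(\overline{H_k})\cup\bigcup_{j\neq i}\theta_j(\overline H).$$

These languages are in $\mathcal K$. Linear languages are closed under homomorphism and union, and a deterministic automaton can read $j$ from the first codeword. By Lemma 2 the $M_k$ are distinct, and $M-M_k$ and $M_k-M$ are infinite.

Closure in these languages has an explicit form. Call a context $(x,y)$ *short* if $|x|,|y|<\ell$, and put
$$D_j(L)=E_j-E_j^{-1}(E_j-L)E_j^{-1}.$$

**Lemma 3.** *Let $L$ be $M$ or one of the $M_k$. For every $S\subseteq\Sigma^*$,*
$$S''=\bigcap_{xSy\subseteq L}x^{-1}Ly^{-1}\ \cap\bigcap_{xSy\subseteq E_j}\bigl(S\cup x^{-1}D_j(L)y^{-1}\bigr),\tag{2}$$
*where $(x,y)$ ranges over short contexts, $j$ ranges over $1,\dots,m$, and an empty intersection is $\Sigma^*$.*

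*Proof.* Write $L=\bigcup_j\theta_j(\overline{G_j})$, where each $G_j$ is $H$ or $H_k$. Then $D_j(L)$ is the image under $\theta_j$ of the strings that are not substrings of any string in $G_j$.

The short contexts contribute the first intersection. Contexts that accept nothing add nothing further, since the short context $(b,\lambda)$ is one of them. Every other context has the form $(\theta_j(l)x,\ y\theta_j(r))$ with $(x,y)$ short and $lr\neq\lambda$. A context of this form accepts $w$ iff $xwy=\theta_j(v)$ for some $v$ with $lvr\notin G_j$.

Fix $j,x,y$. If $xSy\not\subseteq E_j$, then none of these contexts accepts all of $S$. Suppose $xSy\subseteq E_j$. Each of the contexts accepts all of $x^{-1}D_j(L)y^{-1}$. The choice $(l,r)=(1,\lambda)$ accepts exactly $x^{-1}E_jy^{-1}$. For any $w\notin S$ with $xwy\in E_j-D_j(L)$, Lemma 2(2) gives a choice that accepts exactly $x^{-1}E_jy^{-1}-\{w\}$. So those contexts that accept all of $S$ jointly accept exactly $S\cup x^{-1}D_j(L)y^{-1}$. ∎

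## 4 Stretching

We need to match every string, and not only those of $\theta_i(H)$, with stretched versions of itself. We start with integers. The relation is a variant of the region equivalence for timed automata [13]. Changing the lengths of the gaps in a very sparse word without changing its logical properties is an idea that goes back to Elgot and Rabin [14].

Fix positive integers $N,\tilde N,p$ with $N\equiv\tilde N\pmod p$.

**Definition 4.** *For integers $x,\tilde x$ and $T\geq1$, write $x\sim_T\tilde x$ if $x\equiv\tilde x\pmod p$ and, for every integer $q$, the numbers $x-qN$ and $\tilde x-q\tilde N$ are equal, or both at least $T$, or both at most $-T$. We call $x$ and $\tilde x$ partners.*

The following facts are immediate from the definition.

- **(a)** Partners have the same sign. Negating both, or lowering $T$, preserves the relation.
- **(b)** If $x\sim_T\tilde x$ and $|s|<T$, then $x-qN-s\sim_{T-|s|}\tilde x-q\tilde N-s$.
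- **(c)** If $N,\tilde N\geq2T$ and $|s|<T$, then $qN+s\sim_Tq\tilde N+s$, and neither has any other partner.
- **(d)** If $x-qN\in[T,N-T]$, $\tilde x-q\tilde N\in[T,\tilde N-T]$ and $x\equiv\tilde x\pmod p$, then $x\sim_T\tilde x$.

The definition treats its two sides alike, and so do the proofs in this section. Both lemmas therefore also hold with the two sides exchanged.

**Lemma 4.** *Let $U=2T+p$ and $N,\tilde N\geq2U$. Every integer has a partner under $\sim_T$. If $x\sim_U\tilde x$ and $x=y+z$, then $\tilde x=\tilde y+\tilde z$ for some $\tilde y,\tilde z$ with $y\sim_T\tilde y$ and $z\sim_T\tilde z$.*

*Proof.* Partners exist by (c) and (d), since $[T,\tilde N-T]$ meets every residue class modulo $p$.

If $y=qN+s$ with $|s|<T$, take $\tilde y=q\tilde N+s$ and apply (b) and (c). The same works for $z$. Otherwise we can subtract corresponding multiples of $N$ and $\tilde N$, and assume that $y,z\in[T,N-T]$. By (d), it suffices to find $\tilde y,\tilde z\in[T,\tilde N-T]$ with sum $\tilde x$ and $\tilde y\equiv y\pmod p$. There are three cases.

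If $x<U$, then $\tilde x=x$, and we take $\tilde y=y$ and $\tilde z=z$.

If $x>2N-U$, then $2\tilde N-\tilde x=2N-x$. Define $\tilde y,\tilde z$ by $\tilde N-\tilde y=N-y$ and $\tilde N-\tilde z=N-z$. These differences lie in $[T,U)$, so $\tilde y$ and $\tilde z$ are in the required range.

Otherwise $U\leq\tilde x\leq2\tilde N-U$. The admissible $\tilde y$ form the interval from $\max(T,\tilde x-\tilde N+T)$ to $\min(\tilde N-T,\tilde x-T)$. Its length is
$$\min(\tilde N-2T,\ \tilde x-2T,\ 2\tilde N-2T-\tilde x)\geq p,$$
so it contains a number congruent to $y$. ∎

Write $\approx_{k,c}$ for $\sim_T$ with
$$N=N_k,\qquad\tilde N=\tilde N_k,\qquad T=c\,t_k,\qquad p=c!.$$
Increasing $c$ refines the relation. For fixed $c$, the congruence $N\equiv\tilde N$ and the hypotheses of Lemma 4 hold for *almost all* $k$, meaning all but finitely many.

Let $u=\theta_i(0)$. Occurrences of $u$ cannot overlap, so every string has a unique expression
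$$w=u^{x_0}s_1u^{x_1}\cdots s_nu^{x_n},\qquad x_j\geq0,$$
where the $s_j$ are the letters not covered by an occurrence of $u$. We call the $u^{x_j}$ the *runs* of $w$. Replacing positive exponents by other positive exponents gives the expression of the new string.

We write $w\approx_{k,c}\tilde w$ if $\tilde w$ results from replacing each exponent by a partner. For fixed $c$ and almost all $k$, every string has a partner on either side.

A factorisation of $w$ places *cuts* between its pieces. Each cut lies in exactly one run, if we count the ends of a run as part of it.

**Lemma 5.** *Let $c,d\geq1$ and $c^+=3^{d+1}c$. For almost all $k$, the following hold whenever $w\approx_{k,c^+}\tilde w$.*

1. *If $w=w_1\cdots w_n$ with at most $d$ cuts in each run, then $\tilde w=\tilde w_1\cdots\tilde w_n$ with $w_j\approx_{k,c}\tilde w_j$ for all $j$.*
2. *For every $v$ there is a $\tilde v$ with $v\approx_{k,c}\tilde v$ and $wv\approx_{k,c}\tilde w\tilde v$. The same holds for extensions on the left.*

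Informally, partners can be cut and extended in matching ways, at a bounded cost in precision.

*Proof.* Suppose $x\approx_{k,c^+}\tilde x$ and $x=e+y_0+\dots+y_h$, where $|e|\leq d$ and $h\leq d$. We claim that
$$\tilde x=e+\tilde y_0+\dots+\tilde y_h\quad\text{with }y_j\approx_{k,c}\tilde y_j.\tag{3}$$
For almost all $k$, fact (b) gives $x-e\approx_{k,3^dc}\tilde x-e$. Also $2\gamma t_k+\gamma!\leq3\gamma t_k$ for every $\gamma\leq3^dc$. So Lemma 4 lets us split off one summand at a time, dividing the second index by 3 each time. This proves (3).

For (1), take a run $u^x$ with $h\leq d$ cuts. Let $e\leq h$ be the number of copies of $u$ that have a cut strictly inside them. Let $y_0,\dots,y_h$ count the whole copies in the segments into which the cuts divide the run. Use (3) to cut the corresponding run of $\tilde w$ into segments with $\tilde y_0,\dots,\tilde y_h$ whole copies, breaking the other $e$ copies at the same places as before. Do this for every run. The occurrences of $u$ in a piece are exactly the unbroken occurrences that it contains, so corresponding pieces are partners.

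For (2), let $u^z$ be the run of $wv$ containing the cut between $w$ and $v$. It has $x$ whole copies to the left of the cut, $y$ to the right, and $e\in\{0,1\}$ broken copies. Here $x$ is an exponent of $w$; let $\tilde x$ be the corresponding exponent of $\tilde w$. Applying (3) and (a) to $x=-e+z+(-y)$ gives partners $\tilde z,\tilde y\geq0$ of $z,y$ with $\tilde z=\tilde x+e+\tilde y$. Form $\tilde v$ by replacing $y$ with $\tilde y$, and every other exponent of $v$ with any partner. Then $\tilde w\tilde v$ is a partner of $wv$. Extensions on the left are treated in the same way. ∎

## 5 Tracking

We now lift the relation from strings to sets.

**Definition 5.** *A sequence of sets $(X_k)$ tracks $X$ if there is a $c$ such that, for almost all $k$,*
$$w\approx_{k,c}\tilde w\quad\text{implies}\quad(w\in X\iff\tilde w\in X_k).$$

If one value of $c$ works then so does every larger value. We can therefore use one $c$ for any finite number of sequences.

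**Lemma 6.** *If $X$ is regular, or if $u$ occurs in no string of $X$, then the constant sequence tracks $X$. The sequence $(M_k)$ tracks $M$.*

*Proof.* Suppose a deterministic automaton for $X$ has at most $c$ states. Partner exponents $x,\tilde x$ are equal, or are both at least $c$ and congruent modulo $c!$. So $u^x$ and $u^{\tilde x}$ induce the same map on states. For the second case, a string without $u$ is its own only partner.

Next take $c=2$. By (c), each string of $\theta_i(H)$ and its stretched version in $\theta_i(H_k)$ are each other's only partners. So $(\theta_i(H_k))$ tracks $\theta_i(H)$. Tracking is plainly preserved by Boolean operations, and $M$ is the union of $E_i-\theta_i(H)$ with a set in which $u$ does not occur. The same description, with $H_k$ in place of $H$ in the first part, gives $M_k$. ∎

**Lemma 7.** *Suppose that $(X_k)$ tracks $X$ and $(Y_k)$ tracks $Y$.*

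1. *For almost all $k$, $X_k\subseteq Y_k$ iff $X\subseteq Y$.*
2. *Tracking is preserved by the Boolean operations, concatenation, both quotients and Kleene star.*
3. *The closures of the $X_k$ with respect to $M_k$ track the closure of $X$ with respect to $M$.*

The star needs the most care, since it may cut a run arbitrarily often.

*Proof.* The sequence $(X_k-Y_k)$ tracks $X-Y$, and every string has a partner on either side. So for almost all $k$, one of these sets is empty iff the other is. This proves (1). Concatenation follows from Lemma 5(1) with $d=1$, and the quotients follow from Lemma 5(2), each used in both directions.

For the star, let $u_j$ be the rotation of $u$ that starts after its first $j$ letters, for $0\leq j<\ell$. We first show that for almost all $k$
$$X_k^*\cap u_j^*=X^*\cap u_j^*.\tag{4}$$
The set $I=\{n\mid u_j^n\in X^*\}$ is a submonoid of the natural numbers. It is therefore finitely generated, and contains all sufficiently large multiples of its greatest common divisor $g$. We put $g=0$ if $I=\{0\}$. Choose a tracking constant $c\geq g$ for $X$.

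By (c), strings shorter than $t_k$ are their own partners. So $X$ and $X_k$ agree on these strings, and hence so do $X^*$ and $X_k^*$. For almost all $k$ this covers the generators of $I$, which gives the inclusion $\supseteq$ in (4).

Conversely, factorise $u_j^{\tilde n}$ into strings of $X_k$, and replace each piece by a partner, which lies in $X$. Each piece is a substring of $uuu\cdots$. The replacement changes only its number of whole copies of $u$, by a multiple of $c!$, and keeps that number positive if it was positive. The result is therefore $u_j^n$, where $n\in I$, $n\equiv\tilde n\pmod{c!}$, and $n>0$ if $\tilde n>0$. If $g=0$, this forces $\tilde n=0$. Otherwise $g$ divides $\tilde n$. If $\ell\tilde n<t_k$, then $\tilde n\in I$ by agreement on short strings. If $\ell\tilde n\geq t_k$ and $k$ is large, then $\tilde n\in I$ because it is a large multiple of $g$. This proves (4).

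Let $C=\bigcup_j(X^*\cap u_j^*)$, which is a regular set. Then $V_k=X_k\cup C$ tracks $V=X\cup C$. We have $V^*=X^*$, and by (4) we have $V_k^*=X_k^*$ for almost all $k$.

Take $w\in V^*$ and factorise it into as few strings of $V$ as possible. Suppose a run contained three cuts at the same position $j$ modulo $\ell$, measured from the start of the run. The pieces between the first and the third would form a string of $X^*\cap u_j^*\subseteq V$, and could be merged. So each run has at most $2\ell$ cuts. Lemma 5(1) with $d=2\ell$ now shows that every partner of $w$, for a suitable larger constant, lies in $V_k^*$. By (4), the same argument applies in the opposite direction. This completes (2).

For (3) we use Lemma 3. By (1), (2) and Lemma 6, the finitely many conditions $xXy\subseteq M$ and $xXy\subseteq E_j$ have the same truth values as $xX_ky\subseteq M_k$ and $xX_ky\subseteq E_j$, for almost all $k$. For these $k$, Equation 2 gives the two closures by one fixed expression, applied to $X,M$ and to $X_k,M_k$. That expression uses only regular sets, Boolean operations and quotients. ∎

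## 6 Hidden concepts

We can now prove Theorem 1. For the lower bound, the point is that one concept can obstruct stretching in at most one of the $m$ components.

*Proof of Theorem 1(1).* Suppose a law is true of $M$ and concepts $Z_1,\dots,Z_n$, where $n<m$. Call a concept $Z$ *local to $j$* if $xZy\subseteq E_j$ for some short context $(x,y)$. For each $Z_h$ that is local to some index, select one such index. Let $i$ be an index that has not been selected, and use it to define $M_k$ and $u$.

Each $Z_h$ is tracked by some sequence. If it is local to some $j\neq i$, then $u$ occurs in none of its strings, and Lemma 6 applies. If it is local to no index, then Lemma 3 shows that $Z_h=Z_h''$ is a finite intersection of sets $x^{-1}My^{-1}$, and Lemma 7(2) applies.

Take the closure of the $k$th member of this sequence with respect to $M_k$. By Lemma 7(3) we obtain concepts $Z_{h,k}$ of $M_k$ that track $Z_h''=Z_h$.

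By induction on terms, using Lemmas 6 and 7, the values of any term at $(M_k,Z_{1,k},\dots,Z_{n,k})$ track its value at $(M,Z_1,\dots,Z_n)$. By Lemma 7(1), each of the finitely many inclusions in the law keeps its truth value for almost all $k$. So almost all $M_k$ satisfy the law. We saw in Section 3 that they have the other required properties. ∎

For the upper bound, we store the graph of $f$ in one concept for each component.

*Proof of Theorem 1(2).* Let $\pi(n)$ be $\langle n\rangle\langle f(n)\rangle$ with its final $11$ removed, and let $Q=\{\pi(n)\mid n\geq1\}$. Thus $P=Q\,11$.

Every $\pi(n)$ is a substring of a string in $H$. Indeed, its two tokens cannot both be of the type $0^x11$, and each of the other three pairs of types occurs in $H$ with both numbers arbitrarily large. A token is a suffix of every longer token of its type, and without its final $11$ it is also a prefix of every such token.

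It follows that $\theta_j(Q)$ is disjoint from $D_j(M)$. Put $Z_j=\theta_j(Q)''$. Lemma 3, with $x=y=\lambda$, gives $Z_j\subseteq\theta_j(Q)\cup D_j(M)$. Hence
$$Z_j-D_j(M)=\theta_j(Q).$$

The difference $f(n+450)-f(n)$ depends only on $n$ modulo 30. It is one of $2025$, $90$, $300$ and $2250$, all multiples of 15. So adding 450 to $n$ changes the type of neither token. For $1\leq\rho\leq450$ there are therefore non-empty strings $\alpha_\rho,\beta_\rho$ with
$$\pi(n+450)=\alpha_\rho\,\pi(n)\,\beta_\rho\qquad\text{whenever }n\equiv\rho\pmod{450}.$$
Let $R_\rho$ be the regular set of strings that begin with a token $\langle n\rangle$ with $n\equiv\rho\pmod{450}$. Define the terms
$$\kappa_{j,\rho}=(\mathsf Z_j-D_j(\mathsf X))\cap\theta_j(R_\rho).$$
The equations
$$\kappa_{j,\rho}=\{\theta_j(\pi(\rho))\}\ \cup\ \theta_j(\alpha_\rho)\,\kappa_{j,\rho}\,\theta_j(\beta_\rho)\tag{5}$$
are true of $M,Z_1,\dots,Z_m$.

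Conversely, whenever (5) holds, induction on length shows that $\kappa_{j,\rho}$ has the value $\theta_j(Q\cap R_\rho)$. The term $(\bigcup_\rho\kappa_{j,\rho})\,\theta_j(11)$ then has the value $\theta_j(P)$. Since $\theta_j$ is an injective homomorphism, Equation 1 turns this into a term $\eta_j$ with the value $\theta_j(H)$. The law consisting of the equations (5) and
$$\mathsf X=\bigcup_j(E_j-\eta_j)$$
is thus satisfied by $M$ alone. ∎

## 7 Limits of the representations

In this section $M$ is the language of Theorem 1. Fix any $m-1$ of its concepts, and call a set *definable* if it is the value of a term at $M$ and these concepts.

### 7.1 Lattice grammars

The construction of [1] makes sense for any finite family of sets that includes the language $L$. Call these sets *features*, and write $[S]$ for the intersection of the features that contain $S$. Put $\phi(w)=[\{w\}]$ if $|w|\leq1$, and otherwise
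$$\phi(w)=\bigcap_{w=xy,\ x,y\neq\lambda}[\phi(x)\phi(y)].$$
The language generated is $\hat L=\{w\mid\phi(w)\subseteq L\}$. Clark's grammars are the case in which every feature has the form $l^{-1}Lr^{-1}$. By induction $w\in\phi(w)$, so $\hat L\subseteq L$.

**Corollary 1.** *For every finite family of definable features, $\hat M$ omits infinitely many strings of $M$.*

*Proof.* Let $\tau_1=\mathsf X,\tau_2,\dots,\tau_n$ be terms for the features, and write $\tau_I=\bigcap_{j\in I}\tau_j$. Form the law that records the truth values of all inclusions
$$\{w\}\subseteq\tau_j\ \ (|w|\leq1),\qquad\tau_I\subseteq\tau_j,\qquad\tau_I\tau_J\subseteq\tau_j.$$
These values determine the computation of $\phi$, and so they determine the language generated. Take $\tilde M$ from Theorem 1(1). Its features generate the same language $\hat M$, so $\hat M\subseteq\tilde M$. ∎

Replacing $\phi$ by a better procedure does not help. Take $m=1$, and consider any method that tests finitely many inclusions between terms in the target language, and outputs a language that depends only on the answers. If the method never overgenerates on targets in $\mathcal K$, the same argument shows that it omits infinitely many strings of $M$. For such methods, the guarantee of [1, Lemma 3] is incompatible with covering the context free languages.

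### 7.2 Categorial grammars

Clark also considers presenting the lattice by generators and equations [1, Section 7.1]. This allows much more general reasoning than $\phi$ does. Concept lattices are models of the full Lambek calculus [15] and, with iteration interpreted as $(X^*)''$, of infinitary action logic [16]. Take $m=1$, and interpret the primitive types $a,b,s$ as $\{a\}''$, $\{b\}''$ and $M$.

**Corollary 2.** *Let $\mathcal A$ be a finite set of sequents over these types that are true in $\mathfrak B(M)$. For infinitely many $w\in M$, the sequent $w\to s$ is not derivable from $\mathcal A$ in either calculus.*

*Proof.* The truth of $\mathcal A$ is a law with no hidden concepts. So $\mathcal A$ is true in $\mathfrak B(\tilde M)$ for some $\tilde M$ from Theorem 1(1). There $w\to s$ is true only if $w\in\tilde M$. ∎

In particular, the residuated lattice generated by these three concepts is not finitely presented.

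### 7.3 Context free grammars

A *sound pre-fixed point* of a grammar for $L$ assigns sets to the non-terminals so that each rule becomes a true inclusion, and the set assigned to the start symbol is contained in $L$. The yields form one example, but larger sets are permitted. The learners of [3–5] depend on such an assignment in which the sets have definitions of a prescribed form. All of those definitions are terms.

**Corollary 3.** *No context free or conjunctive grammar for $M$ has a sound pre-fixed point consisting of definable sets.*

*Proof.* The inclusions would form a law with $m-1$ hidden concepts. By induction on derivations, every language satisfying it would contain $M$. This contradicts Theorem 1(1). ∎

### 7.4 Language equations

Any finite system of equations between terms in one unknown is a law with no hidden concepts. With auxiliary unknowns, Boolean operations and concatenation already give every recursive language as a component of a unique solution [17]. Even a single unknown can hold an encoding of the solution of a larger system [18]. On the negative side, Okhotin and Rondogiannis [19] used fast growth to show that certain sets of numbers are not least solutions of an equation $X=\varphi(X)$ with union, intersection and addition. Viewed as unary languages, those sets are not context free.

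Our argument also rests on fast growth. For $m=1$ it gives a context free language that is not the unique, least or greatest solution of any finite system in one unknown, with arbitrary terms on both sides. Two letters are necessary, since unary context free languages are regular.

## 8 Conclusion

Every context free language can be described by finitely many of its concepts, but these cannot always be defined from the language by the operations of Definition 1. The number that must be supplied from outside takes every finite value, even for linear languages over two letters. It matters here that the hidden sets are concepts. One arbitrary set could store all of the yields of a grammar, each behind its own prefix.

One may object that the languages are artificial. They are, and the theorem makes no claim about natural language. Nor does it rule out identification in the limit, where a learner may guess and overgenerate along the way. It shows that the gap between lattice grammars and context free grammars cannot be closed by making fuller use of the residuated lattice.

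The proof does not cover definitions with general quantifiers over strings and contexts, or with operations on discontinuous constituents. Our examples have grammars with at most two derivations per string, and we have not determined whether an unambiguous language can need a hidden concept.

## References

1. Clark, A.: A learnable representation for syntax using residuated lattices. In: Formal Grammar 2009. LNCS 5591, Springer (2011)
2. Clark, A.: Efficient, correct, unsupervised learning of context-sensitive languages. In: Proceedings of CoNLL (2010) 28–37
3. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: Developments in Language Theory, Springer (2011)
4. Yoshinaka, R.: Learning conjunctive grammars and contextual binary feature grammars. In: Language and Automata Theory and Applications, Springer (2015)
5. Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: Proceedings of ICGI. PMLR **217** (2023) 8–22
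6. Kanazawa, M.: Learning context-free grammars from positive data and membership queries. In: Proceedings of WoLLIC, Springer (2023)
7. Clark, A.: The syntactic concept lattice: Another algebraic theory of the context-free languages? Journal of Logic and Computation **25**(5) (2015) 1203–1229
8. Hartmanis, J.: Context-free languages and Turing machine computations. In: Proceedings of Symposia in Applied Mathematics **19** (1967) 42–51
9. Conway, J.H.: Unpredictable iterations. In: Proceedings of the Number Theory Conference, Boulder (1972) 49–52
10. Ginsburg, S., Spanier, E.H.: Finite-turn pushdown automata. SIAM Journal on Control **4** (1966) 429–453
11. Ginsburg, S., Greibach, S.: Deterministic context free languages. Information and Control **9** (1966) 620–648
12. Gruska, J.: On a classification of context-free languages. Kybernetika **3** (1967) 22–29
13. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science **126** (1994) 183–235
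14. Elgot, C.C., Rabin, M.O.: Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. Journal of Symbolic Logic **31** (1966) 169–181
15. Wurm, C.: Language-theoretic and finite relation models for the (full) Lambek calculus. Journal of Logic, Language and Information **26** (2017) 179–214
16. Kuznetsov, S.L.: On syntactic concept lattice models for the Lambek calculus and infinitary action logic. arXiv:2510.24853 (2025)
17. Okhotin, A.: Decision problems for language equations. Journal of Computer and System Sciences **76** (2010) 251–266
18. Jeż, A., Okhotin, A.: Univariate equations over sets of natural numbers. Fundamenta Informaticae **104** (2010) 329–348
19. Okhotin, A., Rondogiannis, P.: On the expressive power of univariate equations over sets of natural numbers. Information and Computation **212** (2012) 1–14
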